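# STABLE WEIGHTS OF WEIGHTED SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the weighted second-order cone complementarity problem depends on its weight, without monotonicity or sufficiency assumptions. A weight is called stable if the solution exists, is unique, and is a Lipschitz function of the right-hand side. We prove that the Lipschitz constant is quasiconvex in each block of the weight. For a single cone, the stable weights therefore form a convex cone (possibly empty). For a single cone of dimension at least three, we construct examples showing that this is optimal: uniform stability on a nonempty set of weights forces convex solution sets exactly on the closed convex cone generated by that set and the unit element. For such a cone, convexity of the solution sets needs to be tested only at boundary weights, and no neighborhood of a boundary ray can be left out of the test.

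**Keywords.** Convex solution set; Cross commutative property; Lipschitz stability; Second-order cone; Weighted complementarity problem.

## 1. Introduction

Let $\mathscr K=\mathscr K^{n_1}\times\cdots\times\mathscr K^{n_r}\subset\mathbb R^n$ be a product of second-order cones (SOCs)
$$\mathscr K^{l}=\{x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}:x_0\ge\|\bar x\|\},$$
with Jordan product $\circ$ and unit element $e$. The *weighted second-order cone complementarity problem* (wSOCCP) asks for $(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ with
$$x\circ s=w,\qquad Ax+Bs+Cy=d,\qquad x,s\in\mathscr K. \tag{1.1}$$
Its data are a triplet $D=(A,B,C)\in\mathbb R^{(n+m)\times(2n+m)}$, a vector $d\in\mathbb R^{n+m}$ and a weight $w\in\mathscr K$. We say that $D$ has the *convexity property at $w$* if the solution set of (1.1) is convex (possibly empty) for every $d$.

Weighted complementarity problems were introduced by Potra [1]. Over the nonnegative orthant, the zero weight controls all the others. Column sufficiency gives convex solution sets at every weight [2], and unique solvability for all right-hand sides passes from $w=0$ to every weight [3, Theorem 3]. Over nonpolyhedral cones, Monteiro and Pang [4] and Yoshise [5] treated monotone problems, and Chi, Gowda and Tao [3] obtained existence results by degree theory. For $w=0$, uniqueness and convexity were related to cross commutativity in [6, 7], and Yang and Yuan [8] characterized global unique solvability over a single SOC.

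The work closest to ours is that of Chi and Chen [9]. They showed that a column sufficient and cross commutative triplet has the convexity property at every weight, with a converse for $w=0$. Their cross commutative property is a condition on all pairs of solutions at *all* weights. This raises the question of how far the set of weights in such a hypothesis can be reduced.

In this paper, we determine what good behavior at some weights implies at the others. Let $1/\gamma(w)$ be the Lipschitz constant of the solution of (1.1) as a function of $d$, with $\gamma(w)=0$ if there is no such Lipschitz function. For $w\ne0$, the number $\gamma(w)$ is also the distance from $D$ to the triplets that lack the convexity property at $w$. We prove the following.

- The convexity property passes from $w$ to $w+\mu e$ for all $\mu\ge0$ (Theorem 4.1).
- For every triplet, $\gamma$ is quasiconcave in each block of $w$ (Theorem 4.2). It need not be jointly quasiconcave (Example 5.1).
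- For $\mathscr K=\mathscr K^n$, $n\ge3$, and a nonempty set $\Omega$ of weights, $\inf_\Omega\gamma>0$ forces the convexity property exactly on the closed convex cone generated by $\Omega$ and $e$ (Theorem 5.2).

In particular, the convexity theorem of [9] fails if cross commutativity is waived on an arbitrarily small conic neighborhood of one boundary ray, even under the P-property. To our knowledge, no convexity result in the weight was previously known for nonmonotone problems. Table 1 compares the orthant with the SOC.

**Table 1.** Implications between weights

| | orthant | $\mathscr K^n$, $n\ge3$ |
|---|---|---|
| closed cones of weights on which it suffices to test convexity | $\{0\}$ suffices | exactly those containing $\operatorname{bd}\mathscr K^n$ |
| weights controlled by $\inf_\Omega\gamma>0$ | all | exactly the closed convex cone generated by $\Omega$ and $e$ |

Section 2 collects preliminaries, and Section 3 introduces stable weights. Section 4 proves the monotonicity and convexity theorems. Section 5 contains the examples.

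Norms are Euclidean for vectors and spectral for matrices. We write $(x,s,y)$ for a stacked column vector. The vector $e_i$ is obtained from $e$ by setting all blocks except the $i$th to zero.

## 2. Preliminaries

We recall some facts from [10]. For a single SOC, $x\circ s=(x^Ts,\ x_0\bar s+s_0\bar x)=L(x)s$ and $e=(1,0)$. Put $Jx=(x_0,-\bar x)$ and $\det x=x_0^2-\|\bar x\|^2$, so that $x\circ Jx=(\det x)e$. The spectral factorization is $x=\lambda_1c^{(1)}+\lambda_2c^{(2)}$, where
$$\lambda_j(x)=x_0+(-1)^j\|\bar x\|,\qquad c^{(j)}(x)=\tfrac12\big(1,(-1)^j\bar x/\|\bar x\|\big),$$
with any unit vector in place of $\bar x/\|\bar x\|$ if $\bar x=0$. The matrix $L(x)$ is symmetric. It has eigenvalue $\lambda_j$ on $c^{(j)}$, and eigenvalue $x_0$ on the orthogonal complement of these two vectors. On a product of cones, all operations act blockwise.

For $w\in\mathscr K$, define
$$\Gamma(w)=\{(x,s)\in\mathscr K\times\mathscr K:x\circ s=w\}.$$
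A *chord* of $w$ is a difference of two points of $\Gamma(w)$. A pair $(x,s)$ is *interior* if $x,s,x\circ s\in\operatorname{int}\mathscr K$. It is *central* if, in addition, its weight $x\circ s$ is a multiple of $e$.

**Lemma 2.1.** *Let $w\in\mathscr K$.*

**(i)** *The map $v\mapsto\frac12(\sqrt{v^2+4w}+v,\ \sqrt{v^2+4w}-v)$ is a homeomorphism of $\mathbb R^n$ onto $\Gamma(w)$.*

**(ii)** *If $w\in\operatorname{int}\mathscr K$, then $\Gamma(w)$ consists of interior pairs. It is a smooth manifold with tangent spaces*
$$T(x,s)=\{(p,q):x\circ q+s\circ p=0\}.$$

*Proof.* By [3, Proposition 1(iv)], $(x,s)\in\Gamma(w)$ if and only if $x+s=\sqrt{x^2+s^2+2w}$. Equivalently, $x+s\in\mathscr K$ and $(x+s)^2=(x-s)^2+4w$. This gives (i).

For (ii), consider one block. Clearly $x\ne0$, so $0<w^TJx=s_0\det x$. Thus $x$ is interior, and so is $s$ by symmetry. Since $L(x)$ is invertible, the implicit function theorem applies. □

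For the rest of this section, $\mathscr K=\mathscr K^n$. Multiplying $(x,p)$ and $(s,q)$ by two positive numbers preserves interior pairs, the relation $(p,q)\in T(x,s)$, and the ray of the weight. We may therefore *normalize* a pair to
$$x=(1,a-b),\qquad s=(1,a+b),\qquad x\circ s=(1+\|a\|^2-\|b\|^2,\ 2a). \tag{2.1}$$
Such a pair is interior if and only if $\|a\|+\|b\|<1$. The equation of $T(x,s)$ becomes
$$(1,a)\circ(p+q)+(0,b)\circ(p-q)=0. \tag{2.2}$$
Part (i) of the next lemma is well known; compare [4, 5].

**Lemma 2.2.** *Let $(x,s)$ be interior and $(p,q)\in T(x,s)$. Then* **(i)** *$p^Tq\le0$, and* **(ii)** *$q_0<0$ whenever $p\in\operatorname{int}\mathscr K^n$.*

*Proof.* Normalize the pair. By (2.2), $(1-\|a\|)\|p+q\|\le\|b\|\,\|p-q\|$, which gives (i). Taking the inner product of $x\circ q+s\circ p=0$ with $Jx$ gives $q_0\det x=-p^T(Jx\circ s)$. Since $Jx\circ s=(1+\|b\|^2-\|a\|^2,2b)$ is interior, (ii) follows. □

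**Lemma 2.3.** *Let $p,q\in\mathbb R^n$, $g\in\mathbb R^{n-1}$ and $\alpha,\beta\in\mathbb R$. Put*
$$E=\beta p_0-\alpha q_0,\qquad f=\alpha\bar q+\beta\bar p,\qquad \nu=p_0\bar q-q_0\bar p,$$
*and suppose $E\ne0$. The system $x_0=\alpha$, $s_0=\beta$, $\overline{x\circ s}=g$, $x\circ q+s\circ p=0$ is solvable if and only if*
$$\alpha^2\det q-\beta^2\det p=g^T\nu. \tag{2.3}$$
*Its solution is then*
$$\bar x=(p_0g+\alpha f)/E,\qquad \bar s=-(q_0g+\beta f)/E. \tag{2.4}$$

*Proof.* The vector equations are $\beta\bar x+\alpha\bar s=g$ and $q_0\bar x+p_0\bar s=-f$, whose solution is (2.4). Substituting it in the remaining equation $x^Tq+s^Tp=0$ gives (2.3). □

## 3. Stable Weights

**Definition 3.1.** For $w\in\mathscr K$, let
$$\gamma(w)=\gamma_D(w)=\inf\left\{\frac{\|D\zeta\|}{\|\zeta\|}:\ \zeta=(p,q,\eta)\ne0,\ (p,q)\text{ is a chord of }w,\ \eta\in\mathbb R^m\right\}.$$
The weight $w$ is *stable* if $\gamma(w)>0$. For an interior pair, let
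$$\gamma[x,s]=\min\{\|D\zeta\|:\zeta\in T(x,s)\times\mathbb R^m,\ \|\zeta\|=1\}.$$

Note that $\gamma[x,s]$ is continuous on the set of interior pairs.

**Definition 3.2.** [3, 9] Consider all $(p,q,\eta)\in\operatorname{Ker}D$ such that $p,q$ operator commute and $p\circ q\in-\mathscr K$. The triplet is *column sufficient* if these all satisfy $p\circ q=0$. It has the *P-property* if they all satisfy $p=q=0$. It is *cross commutative at $w$* if, for any $d$ and any two distinct solutions $(x,s,y)$, $(x',s',y')$ of (1.1), $x$ operator commutes with $s'$, and $x'$ with $s$.

If $(x,s)$ and $(x-p,s-q)$ lie in $\Gamma(w)$, then
$$(x-tp)\circ(s-tq)=w-t(1-t)\,p\circ q. \tag{3.1}$$
Hence, as in [9, Lemma 4.3], the convexity property holds at $w$ if and only if $p\circ q=0$ whenever $(p,q)$ is a chord of $w$ and $(p,q,\eta)\in\operatorname{Ker}D$ for some $\eta$.

The next lemma uses standard arguments. Part (iii) is an Eckart–Young type formula, in the spirit of [11].

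**Lemma 3.1.** *The following statements hold.*

**(i)** *$\gamma_D(w)$ is upper semicontinuous in $w$ and $1$-Lipschitz in $D$.*

**(ii)** *$w$ is stable if and only if (1.1) has a unique solution for every $d$ and this solution is Lipschitz in $d$. The least Lipschitz constant is $1/\gamma(w)$.*

**(iii)** *If $w\ne0$, then $\gamma_D(w)$ is the distance from $D$ to the set of triplets that lack the convexity property at $w$.*

**(iv)** *If $w\in\operatorname{int}\mathscr K$, then $\gamma(w)=\inf\{\gamma[x,s]:(x,s)\in\Gamma(w)\}$.*

*Proof.* (i) By Lemma 2.1(i), $\gamma$ is an infimum of functions that are continuous in $w$ and $1$-Lipschitz in $D$.

(ii) If $\gamma(w)>0$, then $D:\Gamma(w)\times\mathbb R^m\to\mathbb R^{n+m}$ is injective and has closed range. Its range is open by Lemma 2.1(i) and invariance of domain, so it is bijective. The other assertions follow from the definition.

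(iii) By (i) and (ii), triplets at distance less than $\gamma_D(w)$ have the convexity property. Conversely, let $\delta>\gamma_D(w)$. Choose $(x,s),(x',s')\in\Gamma(w)$ and $\zeta=(p,q,\eta)=(x-x',s-s',\eta)$ with $\|D\zeta\|<\delta\|\zeta\|$. Replacing $(x,s)$ by $(tx,s/t)$ turns $p^Tq$ into
$$2e^Tw-t\,x^Ts'-t^{-1}s^Tx',$$
which is not identically zero. Taking $t$ near $1$, we may thus assume $p^Tq\ne0$. The triplet $D-D\zeta\zeta^T/\|\zeta\|^2$ is within $\delta$ of $D$, and it lacks the convexity property by (3.1).

(iv) Denote the infimum by $\delta$. Tangent directions are limits of chord directions, so $\gamma(w)\le\delta$. Suppose $\delta>0$. Then $D$ is a local diffeomorphism from the complete connected manifold $\Gamma(w)\times\mathbb R^m$ to $\mathbb R^{n+m}$, and it multiplies lengths by at least $\delta$. By Hadamard's path lifting argument, such a map is a covering (see [12, Chapter 7]), and hence a diffeomorphism. Lifting line segments shows that its inverse is $1/\delta$-Lipschitz. □

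## 4. Properties of the Set of Stable Weights

Throughout this section, the triplet $D$ is arbitrary.

**Theorem 4.1.** *Let $w\in\mathscr K$ and $w'=w+\sum_i\mu_ie_i$ with all $\mu_i\ge0$. Then every chord of $w'$ is a chord of $w$. Consequently, $\gamma(w')\ge\gamma(w)$, and the convexity property at $w$ implies the convexity property at $w'$.*

*Proof.* It suffices to treat one block. Let $(2p,2q)$ be a chord of $w+\mu_0e$, where $\mu_0>0$.

If $n=1$, then $q=-\sigma p$ for some $\sigma>0$. With $x=\sqrt{p^2+w/\sigma}$ and $s=\sigma x$, both pairs $(x\pm p,s\pm q)$ lie in $\Gamma(w)$. The algebra for $n=2$ is a product of two copies of $\mathbb R$. So assume $n\ge3$.

Let $\Sigma$ be the set of all $(x,s)$ with
$$x\circ q+s\circ p=0,\qquad \overline{x\circ s}=g:=\bar w-\overline{p\circ q}.$$
On $\Sigma$ we have $(x\pm p)\circ(s\pm q)=w+\mu e$, where $\mu=x^Ts+p^Tq-w_0$. Let $\Sigma_+$ be the subset on which $x\pm p,\ s\pm q\in\mathscr K^n$ and $\mu\ge0$. It is closed and nonempty. We must show that $\mu$ vanishes somewhere on it.

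Suppose not. By Lemma 2.1(ii), the vectors $x\pm p$ and $s\pm q$ are interior on $\Sigma_+$. Hence $\Sigma_+$ is also open in $\Sigma$, and a path in $\Sigma$ that starts in $\Sigma_+$ stays there. Moreover, $\|\bar x\|<x_0$ and $\|\bar s\|<s_0$ on $\Sigma_+$.

First, $E=s_0p_0-x_0q_0$ has no zero on $\Sigma_+$. Indeed, at such a zero we could choose $v\ne0$ orthogonal to $x_0\bar q-s_0\bar p$, since $n\ge3$. The whole line $(\bar x+tx_0v,\ \bar s-ts_0v)$, with $x_0,s_0$ fixed, would lie in $\Sigma$. This contradicts $\|\bar x\|<x_0$.

Now take any $(x,s)\in\Sigma_+$. Equation (2.3) is affine in $(\alpha^2,\beta^2)$. It therefore has a continuous path of nonnegative solutions $(\alpha(t),\beta(t))$, $0\le t\le1$, which starts at $(x_0,s_0)$ and satisfies $\alpha(1)\beta(1)=0$. As long as $E\ne0$, formula (2.4) lifts this path to $\Sigma$. The lift stays in $\Sigma_+$ and so is bounded. At a first zero of $E$, it would accumulate at a point of $\Sigma_+$ with $E=0$, which is impossible. Thus it reaches $t=1$ and gives a point of $\Sigma_+$ with $x_0s_0=0$, a contradiction. □

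**Corollary 4.1.** *We have $\gamma(w)=\lim_{\mu\downarrow0}\gamma(w+\mu e)$. Multiplying a block of $w$ by a positive number does not change $\gamma(w)$. As a function of one block, $\gamma$ attains its maximum both at the unit element and at $0$.*

*Proof.* The first assertion follows from Theorem 4.1 and upper semicontinuity. Let $S$ be a positive blockwise scaling. Since $T(Sx,Ss)=T(x,s)$, Lemma 3.1(iv) gives the second assertion for interior weights. In general,
$$\gamma(Sw)\ge\limsup_{\mu\downarrow0}\gamma(S(w+\mu e))=\gamma(w),$$
and the same applies to $S^{-1}$. Finally, displaying only one block,
$$\gamma(0)\ge\limsup_{t\downarrow0}\gamma(te)=\gamma(e)\ge\limsup_{t\downarrow0}\gamma(e+tw)\ge\gamma(w).\qquad\square$$

We prove convexity by a maximum principle. The first of the following two lemmas provides compactness, and the second provides the required curvature.

**Lemma 4.1.** *Let $\mathscr K=\mathscr K^n$, $n\ge3$. Along any sequence of interior pairs with $\|(x,s)\|\to\infty$ whose weights stay in a compact subset of $\operatorname{int}\mathscr K^n$, we have $\liminf\gamma[x,s]\ge\gamma(e)$.*

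*Proof.* Passing to subsequences and using symmetry, assume $x_0\to\infty$. Put $w=x\circ s$, $\mu=2w^Tc^{(1)}(x)\ge\lambda_1(w)$ and $\hat s=\mu x^{-1}$. The pair $(x,\hat s)$ is central. Since $w-\mu e$ is orthogonal to $c^{(1)}(x)$,
$$\|s-\hat s\|=\|L(x)^{-1}(w-\mu e)\|\le\|w-\mu e\|/x_0\to0.$$
The spectral values of $x+\hat s$ are at least $2\sqrt\mu$. For $(p,q)\in T(x,s)$, the vector $\xi=L(x+\hat s)^{-1}((\hat s-s)\circ p)$ therefore has norm $o(1)\|p\|$, and $(p-\xi,q-\xi)\in T(x,\hat s)$. Hence
$$\gamma[x,s]\ge\gamma[x,\hat s]-o(1)\ge\gamma(e)-o(1).\qquad\square$$

**Lemma 4.2.** *Let $(x,s)$ be an interior pair for $\mathscr K^n$, $n\ge3$. Suppose that $p,q,z,h\in\mathbb R^n$ satisfy $p_0q_0>0$, $z_0\ne0$ and*
$$x\circ q+s\circ p=0,\qquad z\circ p=h\circ x,\qquad z\circ q=h\circ s. \tag{4.1}$$
*Then $L(z)$ is invertible. Moreover, there is a subspace $\mathscr E\subset\mathbb R^n$ of dimension at least $n-2$ such that, for each nonzero $\xi\in\mathscr E$, the curves*
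$$x(t)=L(z+t\xi)^{-1}(z\circ x),\qquad s(t)=L(z+t\xi)^{-1}(z\circ s)$$
*satisfy $h^T(x(t)\circ s(t))=\kappa t^2+O(t^3)$ with $h_0\kappa>0$.*

*Proof.* The statement is unchanged if we normalize the pair, or multiply $(z,h)$ or $(p,q,h)$ by a nonzero number. So assume (2.1), $z_0=1$ and $p_0+q_0=1$. Then $p_0,q_0>0$, and $\sigma=p_0-q_0$ lies in $(-1,1)$. Put $w=x\circ s$ and $\Delta=z^Tw$.

*Step 1: $\Delta<0$ and $h_0>0$.* System (4.1) consists of (2.2) and
$$z\circ(p+q)=2h\circ(1,a),\qquad z\circ(p-q)=-2h\circ(0,b).$$
The vector parts of these three equations give
$$\bar p+\bar q=-a-\sigma b,\qquad 2\bar h=\bar z-(1+2h_0)a-\sigma b,\qquad \bar p-\bar q=-2h_0b-\sigma\bar z.$$
Their scalar parts then become
$$\begin{aligned}
2h_0\|b\|^2&=1-\|a\|^2-\sigma(\bar z+a)^Tb,\\
2h_0(1-\|a\|^2)&=1+\|a\|^2-2\bar z^Ta-\sigma(\bar z-a)^Tb,\\
2h_0(\bar z+a)^Tb&=(\bar z-a)^Tb-\sigma(\|\bar z\|^2+\|b\|^2-1).
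\end{aligned}$$
Put $k=1-\|a\|^2-\|b\|^2$ and $v=(2h_0-1)b+\sigma(\bar z+a)$, and note that $\Delta=1+\|a\|^2-\|b\|^2+2\bar z^Ta$. The first equation, the second minus the first, and the third read
$$v^Tb=k,\qquad (2h_0-1)k=4\|a\|^2+2\sigma a^Tb-\Delta,\qquad v^T(\bar z+a)=\sigma\Delta-2a^Tb. \tag{4.2}$$
Consequently,
$$\|v\|^2=(2h_0-1)k+\sigma(\sigma\Delta-2a^Tb)=4\|a\|^2-(1-\sigma^2)\Delta.$$
Since $\|a\|+\|b\|<1$, we have $v^Tb=k>2\|a\|\|b\|$. Thus $\|v\|>2\|a\|$, and so $\Delta<0$. The middle equation of (4.2) now gives $(2h_0-1)k>-k$, so $h_0>0$. As $z^Tw<0$, we have $z\notin\mathscr K^n$. Hence $U:=\|\bar z\|^2-1>0$, and $L(z)$ is invertible.

*Step 2: the expansion.* Take $\xi=(0,\bar\xi)$ and write $x(t)=x+t\dot x+t^2x^{(2)}+O(t^3)$. Then
$$z\circ\dot x=-\xi\circ x,\qquad z\circ x^{(2)}=-\xi\circ\dot x, \tag{4.3}$$
and likewise for $s$. By (4.1), $2h^Tw=z^T(p\circ s+q\circ x)=0$. The coefficient of $t$ in $h^T(x(t)\circ s(t))$ is
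$$q^T(z\circ\dot x)+p^T(z\circ\dot s)=-\xi^T(x\circ q+s\circ p)=0.$$
In the same way, the coefficient of $t^2$ is
$$\kappa=H(\dot x,\dot s):=h^T(\dot x\circ\dot s)-q^T(\xi\circ\dot x)-p^T(\xi\circ\dot s).$$
Write $\dot x=\rho_1x+x'$ and $\dot s=\rho_2s+s'$ with $x'_0=s'_0=0$. Using (4.1), (4.3) and $h^Tw=0$, we obtain
$$H(\dot x,\dot s)-H(x',s')=\rho_1p^T(z\circ\dot s+\xi\circ s)+\rho_2q^T(z\circ\dot x+\xi\circ x)=0.$$
Solving the first equation of (4.3) gives
$$U\rho_1=\bar\xi^T(\bar x-\bar z),\qquad \bar x'=-\bar\xi-\rho_1(\bar z+\bar x),$$
and likewise for $\rho_2,\bar s'$. Since $(\bar z+\bar x)^T(\bar z+\bar s)=U+\Delta$, it follows that
$$\begin{aligned}
\kappa={}&(h_0+1)\|\xi\|^2+h_0\rho_1\rho_2(U+\Delta)\\
&+(h_0+q_0)\rho_1(2\bar\xi^T\bar z+U\rho_1)+(h_0+p_0)\rho_2(2\bar\xi^T\bar z+U\rho_2).
\end{aligned}$$
Define $\mathscr E$ by the two linear conditions $\xi_0=0$ and $(h_0+q_0)\rho_1+(h_0+p_0)\rho_2=0$. On $\mathscr E$ we have $\rho_1\rho_2\le0$ and
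$$\kappa=(h_0+1)\|\xi\|^2-\rho_1\rho_2\big[(h_0+1)U-h_0\Delta\big].$$
By Step 1, this is positive for $\xi\ne0$. □

**Theorem 4.2.** *Fix $\delta\ge0$, an index $i$, and the blocks $w_j$ with $j\ne i$. Then*
$$\{w_i\in\mathscr K^{n_i}:\gamma(w)\ge\delta\}$$
*is either empty or a closed convex cone containing the unit element. In particular, for a single SOC, the set of stable weights is either empty or a convex cone containing $e$.*

*Proof.* By Lemma 3.1(i) and Corollary 4.1, it suffices to prove
$$\gamma((1-t)w'+tw'')\ge\min\{\gamma(w'),\gamma(w'')\},\qquad 0\le t\le1, \tag{4.4}$$
when $w',w''$ differ only in block $i$. By Corollary 4.1, we may assume that both are interior.

*Step 1: reduction to one cone.* Fix $(x_j,s_j)\in\Gamma(w_j)$ for $j\ne i$. Let $\hat C$ represent $D$ on $\prod_{j\ne i}T(x_j,s_j)\times\mathbb R^m$ in an orthonormal basis. Together with the $i$th block columns of $A$ and $B$, it forms a triplet $\hat D$ for $\mathscr K^{n_i}$. By Lemma 3.1(iv), $\gamma_D(w)$ is the infimum of $\gamma_{\hat D}(w_i)$ over all these triplets. An infimum of quasiconcave functions is quasiconcave, so we may assume $\mathscr K=\mathscr K^n$.

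If $w',w'',e$ are linearly dependent, then each point of $[w',w'']$ is a nonnegative combination of $e$ and one endpoint. In that case (4.4) follows from Theorem 4.1 and Corollary 4.1. So assume that they are independent. In particular, $n\ge3$.

*Step 2: an extremal pair.* Suppose that (4.4) fails, and choose $\delta$ strictly between its two sides. Then $0<\delta<\gamma(e)$, and hence
$$\gamma[x',s']>\delta\quad\text{for every central pair }(x',s'). \tag{4.5}$$
Put $\omega(t,\mu)=(1-t)w'+tw''+\mu e$. Let $\mathscr Z$ be the set of interior pairs with $\gamma[x,s]\le\delta$ whose weight is $\omega(t,\mu)$ for some $t\in[0,1]$ and $\mu\ge0$. It is nonempty by Lemma 3.1(iv).

Divide each pair of $\mathscr Z$ by $\sqrt{1+\mu}$. The resulting pairs have weights in $\operatorname{conv}\{w',w'',e\}$, so they form a bounded set by Lemma 4.1. If $\mu$ were unbounded, they would accumulate at a central pair violating (4.5). Therefore $\mathscr Z$ is compact.

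Choose $(x,s)\in\mathscr Z$ that maximizes $\mu$ and, subject to this, maximizes $t$. Let $w^*=\omega(t^*,\mu^*)$ be its weight. Theorem 4.1 gives $0<t^*<1$. For small $\mu>0$, the pair $(x,L(x)^{-1}(w^*+\mu e))$ lies outside $\mathscr Z$. Thus $\gamma[x,s]=\delta$ by continuity. Let $\zeta=(p,q,\eta)$ be a unit vector attaining $\gamma[x,s]$.

*Step 3: the case $p_0q_0\le0$.* By (4.5), $(p,q)$ is not tangent at any central pair. If $p_0=q_0=0$, then $x_0q+s_0p=0$, so $(p,q)\in T(x_0e,s_0e)$, which is excluded. Hence $E=s_0p_0-x_0q_0\ne0$, and $|s_0p_0+x_0q_0|\le|E|$. Use the notation of Lemma 2.3 with $(\alpha,\beta)=(x_0,s_0)$.

We claim that $\nu^T\bar w^*\ne0$. Otherwise (2.3) also holds with $g=0$. Writing $x=x_0(1,a-b)$ and $s=s_0(1,a+b)$, formula (2.4) then shows that $(p,q)$ is tangent at
$$\big(x_0(1,-\hat b),\ s_0(1,\hat b)\big),\qquad \hat b=b+\frac{s_0p_0+x_0q_0}{E}\,a.$$
Since $\|\hat b\|<1$, this pair is central, a contradiction.

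For $g$ near $\bar w^*$, put $\rho=\nu^Tg/\nu^T\bar w^*$. Apply Lemma 2.3 with $(\alpha,\beta)=\sqrt\rho\,(x_0,s_0)$. It gives an interior pair near $(x,s)$ at which $(p,q)$ is tangent. Its weight is $(\phi(g),g)$, where, with the original $E$ and $f$,
$$\phi(g)=\rho x_0s_0-\frac{(p_0g+\rho x_0f)^T(q_0g+\rho s_0f)}{\rho E^2}
=-\frac{p_0q_0}{E^2}\,\frac{\|g\|^2}{\rho}+(\text{a linear function of }g).$$
The function $\phi$ is convex, because $\rho$ is linear and positive. Taking $g=\overline{\omega(t,0)}$ gives pairs with $\gamma[\cdot,\cdot]\le\delta$ and weights $\omega(t,\mu(t))$, where $\mu(t)$ is convex and $\mu(t^*)=\mu^*$. Maximality of $\mu^*$ gives $\mu(t)\le\mu^*$ near $t^*$. So $\mu(t)$ is constant near $t^*$, contrary to the maximality of $t^*$.

*Step 4: the case $p_0q_0>0$.* Put $D'=(A',B',C')=D-D\zeta\zeta^T$ and
$$N(x',s')=\begin{pmatrix}A'&B'&C'\\ L(s')&L(x')&0\end{pmatrix},\qquad F(x',\omega)=\det N(x',L(x')^{-1}\omega).$$
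Since $\|D-D'\|=\delta$, the matrix $N(x',s')$ is nonsingular whenever $\gamma[x',s']>\delta$. Since $D$ is injective on $T(x,s)\times\mathbb R^m$, the kernel of $N(x,s)$ is exactly $\mathbb R\zeta$.

Let $\mathscr P$ be the plane spanned by $w'+\mu^*e$ and $w''+\mu^*e$. By maximality of $\mu^*$ and scaling, $F$ has no zero near $(x,w^*)$ with $\omega$ in the open half-space $\mathscr P+(0,\infty)e$ of $\mathscr P+\mathbb Re$. After changing the sign of one row of $D$ if necessary, we obtain
$$F(x',\omega)\ge0\quad\text{near }(x,w^*),\text{ for }\omega\in\mathscr P+[0,\infty)e. \tag{4.6}$$
As $F(x,w^*)=0$, we have $\nabla_{x'}F(x,w^*)=0$. Also, $h=\nabla_\omega F(x,w^*)$ is orthogonal to $\mathscr P$, and $h_0\ge0$.

The adjugate of $N(x,s)$ has the form $\zeta\,(l,z)^T$, where $(l,z)\ne0$ and
$$D'^Tl+(z\circ s,\ z\circ x,\ 0)=0. \tag{4.7}$$
Here $l\ne0$, because $L(x)$ is invertible. The derivative of $\det N$ in a direction $(\dot x,\dot s)$ equals $z^T(\dot s\circ p+\dot x\circ q)$. By the chain rule, it also equals $h^T(\dot x\circ s+x\circ\dot s)$. Thus (4.1) holds. Furthermore, (4.7) shows that
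$$N(x',s')\text{ is singular if }z'\circ x'=z\circ x\text{ and }z'\circ s'=z\circ s\text{ for some }z'. \tag{4.8}$$

We claim that $z_0\ne0$. If $z=0$, then (4.8) applies to every pair, contrary to (4.5). If $z=(0,\bar z)\ne0$, put $c^{(j)}=c^{(j)}(z)$. Then $z\circ x=\sum\alpha_jc^{(j)}$ and $z\circ s=\sum\beta_jc^{(j)}$, where both $\alpha_j$ and $\beta_j$ have sign $(-1)^j$. So (4.8) applies to
$$x'=\sum\sqrt{\alpha_j/\beta_j}\,c^{(j)},\qquad s'=(x')^{-1},\qquad z'=\sum(-1)^j\sqrt{\alpha_j\beta_j}\,c^{(j)}.$$
This again contradicts (4.5), and the claim follows.

Lemma 4.2 now applies. Since $h_0\ge0$, it gives $h_0>0$ and $\kappa>0$. Write $x(t)\circ s(t)=w^*+t\dot w+O(t^2)$, where $\dot w$ is linear in $\xi$. The space $\mathscr P+\mathbb Re$ has codimension $n-3$, so it contains $\dot w$ for some nonzero $\xi\in\mathscr E$. As $h^T\dot w=0$ and $h_0>0$, we have $\dot w\in\mathscr P$. By (4.8), $F(x(t),x(t)\circ s(t))=0$. Therefore
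$$F(x(t),w^*+t\dot w)=h^T\big(w^*+t\dot w-x(t)\circ s(t)\big)+O(t^3)=-\kappa t^2+O(t^3).$$
This contradicts (4.6). □

## 5. Sharpness

In this section $\mathscr K=\mathscr K^n$ with $n\ge3$, except in Example 5.1. We construct pairs $D=(I,-M)$, with $m=0$, whose stable weights approximate the part of $\mathscr K^n$ in a prescribed half-space.

**Lemma 5.1.** *Let $\Lambda>1$, and let $u\in\mathbb R^{n-1}$ be a unit vector. There is a matrix $M$ with the following properties.*

**(i)** *If $q\ne0$, $p=Mq$ and $p^Tq\le0$, then $p$ or $-p$ lies in $\operatorname{int}\mathscr K^n$, $\det q<0$, and*
$$(p^Tq)^2\le(\Lambda^2-1)\det p\,|\det q|.$$

**(ii)** *There are a vector $\hat q$ and a positive multiple $\hat p\in\operatorname{int}\mathscr K^n$ of $M\hat q$ such that*
$$\det\hat p=\Lambda+1,\qquad \det\hat q=1-\Lambda,\qquad \hat p^T\hat q=1-\Lambda^2,$$
$$(\Lambda-1)(1,-u)^T\hat p+(\Lambda+1)(1,u)^T\hat q=0.$$

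*Proof.* Choose $R>1$ with $(R-1)^2=4R(\Lambda^2-1)$, and $k>0$ with $k^2=4R(1+k)$. With $q_1$ the first entry of $\bar q$, define
$$Mq=q+te,\qquad t=k(q_0+q_1). \tag{5.1}$$

(i) Since $p^Tq=\|q\|^2+tq_0\le0$, we may assume, after a change of sign, that $q_0<0<t$. Put $q_\pm=q_0\pm\|\bar q\|$. The spectral values of $p$ are $p_\pm=q_\pm+t$. We have $q_-<0$ and $q_+\ge t/k>0$. As $2p^Tq=p_+q_++p_-q_-\le0$, we get $p_->0$. Thus $p$ is interior and $\det q<0$. Moreover,
$$\ell_-:=-p_-q_-\le t^2/4,\qquad \ell_+:=p_+q_+\ge t^2(1+k)/k^2.$$
Hence $1\le\ell_-/\ell_+\le R$, and
$$\frac{(p^Tq)^2}{\det p\,|\det q|}=\frac{(\ell_--\ell_+)^2}{4\ell_-\ell_+}\le\Lambda^2-1.$$

(ii) Equality holds when $q_0+q_1=1$, $q_0-q_1=-k/2$ and the other entries of $q$ vanish. Positive multiples $\hat p,\hat q$ of these $p,q$ satisfy the first three identities. For $v=(\Lambda-1)\hat p+(\Lambda+1)J\hat q$, we compute $\det v=-2\Lambda^2(\Lambda^2-1)<0$. Since $n\ge3$, some unit vector $u'$ satisfies $\bar v^Tu'=v_0$. This is the last identity with $u'$ in place of $u$. Finally, conjugate $M$ by an orthogonal map that fixes $e$ and takes $(0,u')$ to $(0,u)$. □

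Let $G=G_\varepsilon$ be the symmetric matrix with eigenvalue $1/\varepsilon$ on $(1,-u)$, eigenvalue $\varepsilon$ on $(1,u)$, and eigenvalue $1$ on their orthogonal complement. It maps $\mathscr K^n$ onto itself and satisfies $\det(Gv)=\det v$. The choice of $G$ is related to Chua's weighted centers [13]: after this change of variables, the weighted equation formally becomes triangular as $\varepsilon\to0$. The proof below does not use that limit equation.

**Theorem 5.1.** *Let $n\ge3$, $0<\Theta<1$ and $\|u\|=1$. Choose $\Lambda>1$ with $\Theta=2\Lambda/(1+\Lambda^2)$, take $M$ from Lemma 5.1, and put $D_\varepsilon=(I,-G_\varepsilon MG_\varepsilon)$.*

**(a)** *If $0\le\Theta'<\Theta$, then for all sufficiently small $\varepsilon>0$,*
$$\inf\{\gamma_{D_\varepsilon}(w):w\in\mathscr K^n,\ u^T\bar w\le\Theta'w_0\}>0.$$

**(b)** *If $w\in\mathscr K^n$ and $u^T\bar w>\Theta w_0$, then $\gamma_{D_\varepsilon}(w)=0$ for all sufficiently small $\varepsilon>0$.*

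*Proof.* We use Lemma 2.3 with $\alpha=\beta=1$ and $p_0-q_0=1$. Put $\tau=p_0+q_0$. In the notation (2.1), the lemma gives $g=2a$, $f=\bar p+\bar q=-(b+\tau a)$, and
$$\det p-\det q=-g^T\nu, \tag{5.2}$$
$$x^Ts=\det p+\det q-2p^Tq-\tau g^Tf+\tfrac14(1-\tau^2)\|g\|^2. \tag{5.3}$$
Define $\psi(\tau)=\tau+\frac\Lambda2(1-\tau^2)$ on $[-1,1]$. Its maximum is $\psi(1/\Lambda)=1/\Theta$. Its minimum is $-1$, attained only at $\tau=-1$.

(a) Suppose that the infimum vanishes along a sequence $\varepsilon\to0$. By Corollary 4.1 and Lemma 3.1(iv), for each such $\varepsilon$ there is an interior pair whose weight $w$ satisfies $u^T\bar w\le\Theta'w_0$, with a tangent vector $(Gp',G^{-1}q')$ such that
$$\|(p',q')\|=1,\qquad \|p'-Mq'\|\le\varepsilon.$$
Pass to a subsequence on which $(p',q')$ converges. By Lemma 2.2(i), Lemma 5.1(i) applies to the limit. After a change of sign, $\lim p'$ is interior.

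Normalize the pair as in (2.1). By Lemma 2.2(ii), we obtain a tangent vector $(p,q)$ with $p_0>0>q_0$ and $p_0-q_0=1$, where $p$ and $q$ are positive multiples of $Gp'$ and $G^{-1}q'$. In particular, $|\tau|<1$ and
$$\|f\|\le1-(1-|\tau|)\|a\|. \tag{5.4}$$
So $p$ and $q$ are bounded. We may assume that $p,q,\tau,f$ and $\theta=\bar w/w_0$ converge, and we mark their limits with a star.

Since $\lim p'$ is interior, $\bar p/p_0\to-u$. Also, $(1,-u)^TG^{-1}q'\to0$, while $\|G^{-1}q'\|^2\ge|\det q'|$ stays away from zero. Hence $u^T\bar q^*=q_0^*$, and so $u^Tf^*=-1$. Now (5.4) forces
$$f^*=-u,\qquad \bar q^*=q_0^*u,\qquad (1-|\tau|)\|a\|\to0.$$
It follows that
$$\nu/p_0\to-(1-\tau^*)u,\qquad \nu\to-\tfrac12(1-\tau^{*2})u. \tag{5.5}$$

Fix $\Lambda'>\Lambda$. The ratio $(p^Tq)^2/(\det p\,|\det q|)$ is the same for $(p,q)$ and $(p',q')$, so it is eventually at most $\Lambda'^2-1$. By the arithmetic–geometric mean inequality,
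$$-2p^Tq\le(\Lambda'-1)\det p+(\Lambda'+1)|\det q|.$$
Insert this in (5.3), use (5.2), and divide by $x^Ts\ge\|g\|$. We get
$$1\le-\Lambda'\theta^T\nu-\tau\theta^Tf+\tfrac12(1-\tau^2)\|a\|.$$
Letting $\varepsilon\to0$ and then $\Lambda'\downarrow\Lambda$ gives $1\le\psi(\tau^*)\,u^T\theta^*$. Since $-1\le u^T\theta^*\le\Theta'<\Theta$, this forces $\tau^*=-1$ and $\theta^*=-u$. Then $\theta^T\nu/p_0\to2$ by (5.5). But $\det p>0>\det q$, so $\theta^T\nu<0$ by (5.2), a contradiction.

(b) Let $(p,q)$ be the multiple of $(G\hat p,G^{-1}\hat q)$ with $p_0-q_0=1$. By Lemma 5.1(ii), the multiplier is positive for small $\varepsilon$ and tends to zero. Moreover,
$$\tau\to1/\Lambda,\qquad f\to-u,\qquad \nu\to-\tfrac12(1-\Lambda^{-2})u,$$
$$\det p+\det q-2p^Tq=\Lambda(\det p-\det q).$$
Put $\theta=\bar w/w_0$ and $\lambda=(\det q-\det p)/\theta^T\nu$. Then $\lambda>0$ for small $\varepsilon$, $\lambda\to0$, and $g=\lambda\theta$ satisfies (5.2). For the pair given by Lemma 2.3, formula (5.3) yields
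$$x^Ts/\lambda\to\psi(1/\Lambda)\,u^T\theta=u^T\theta/\Theta>1.$$
So, for small $\varepsilon$, its weight is $\lambda(1+\mu,\theta)$ with $\mu>0$. This weight is interior and $\|a\|<1$, so the pair is interior by (2.1).

The vector $p$ is a positive multiple of $GMGq$. Rescaling $(x,p)$ thus gives a nonzero tangent vector in $\operatorname{Ker}D_\varepsilon$. By Lemma 3.1(iv) and Corollary 4.1, $\gamma_{D_\varepsilon}(w+\mu w_0e)=0$. Theorem 4.1 now gives $\gamma_{D_\varepsilon}(w)=0$. □

**Theorem 5.2.** *Let $n\ge3$, let $\Omega\subset\mathscr K^n$ be nonempty, and let $\mathscr C$ be the closed convex cone generated by $\Omega\cup\{e\}$.*

**(a)** *If $w\in\mathscr C$, then $\gamma_D(w)\ge\inf_\Omega\gamma_D$ for every triplet $D$.*

**(b)** *If $w\in\mathscr K^n\setminus\mathscr C$, then there is a pair $D=(I,-M)$ with the P-property such that $\inf_{\mathscr C}\gamma_D>0$, while (1.1) with weight $w$ has a nonconvex solution set for some $d$.*

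*Proof.* Part (a) follows from Theorem 4.2.

For (b), the set $\{\theta:(1,\theta)\in\mathscr C\}$ is compact and convex. It contains $0$ but not $\bar w/w_0$. So there are a unit vector $u$ and numbers $0\le\Theta'<\Theta<u^T\bar w/w_0$ such that $u^T\theta\le\Theta'$ on this set. Theorem 5.1 gives $D_\varepsilon$ with $\inf_{\mathscr C}\gamma>0$ and $\gamma(w)=0$. By Lemma 3.1(i) and (iii), a small perturbation $(A,B)$ of $D_\varepsilon$ keeps the first property and lacks the convexity property at $w$. Multiplying by $A^{-1}$ brings it to the form $(I,-M)$.

Finally, suppose that $p,q$ operator commute and $p\circ q\in-\mathscr K^n$. Taking positive and negative parts in a common spectral factorization shows that $(p,q)=(p^+,q^+)-(p^-,q^-)$ is a chord of $0$. Since $\gamma(0)>0$, the P-property follows. □

**Corollary 5.1.** *Let $n\ge3$, and let $\Omega\subset\mathscr K^n$ be a nonempty closed cone, not necessarily convex. The following statements are equivalent.*

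**(i)** *Every triplet with the convexity property at all weights in $\Omega$ has it at all weights.*

**(ii)** *$\Omega\supset\operatorname{bd}\mathscr K^n$.*

*Proof.* Since $w-\lambda_1(w)e$ is a boundary weight, (ii) implies (i) by Theorem 4.1. Conversely, suppose that $(1,u)\notin\Omega$ with $\|u\|=1$. As $u$ is an extreme point of the unit ball, it is not in the convex hull of the compact set $\{0\}\cup\{\theta:(1,\theta)\in\Omega\}$. So Theorem 5.2(b) applies with $w=(1,u)$. □

**Remark 5.1.** Take $\Omega$ to be the complement in $\mathscr K^n$ of a small open conic neighborhood of a boundary ray, and take $w$ on that ray. The pair in Theorem 5.2(b) is column sufficient. It is also cross commutative at every weight in $\Omega$, because solutions there are unique. Yet it has a nonconvex solution set at $w$. Thus no such neighborhood can be exempted from the cross commutativity hypothesis of [9, Theorems 4.2(a) and 4.4].

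**Example 5.1.** The stable weights for $\mathscr K^n\times\mathscr K^n$, $n\ge3$, need not form a convex set.

Fix $\omega\in\operatorname{int}\mathscr K^n$ with $\bar\omega\ne0$, and take $D_\varepsilon$ from Theorem 5.1(b) with $\gamma(\omega)=0$. Now decrease $k$ in (5.1) to $0$, keeping $G$ and the orthogonal conjugation fixed. By Lemma 2.2(i) and (2.3), tangent vectors at central pairs satisfy the closed conditions $p^Tq\le0$ and $\det p\det q\ge0$. (Equation (2.3) extends to tangent vectors with $E=0$ by continuity.) The proof of Lemma 5.1(i) shows that no nonzero kernel vector satisfies both, for any $k\ge0$. So $\gamma(e)>0$ throughout. At $k=0$ the matrix $GMG=G^2$ is positive definite, so $\gamma(\omega)>0$ by Lemma 2.2(i). By continuity, some intermediate pair $D$ has
$$0<\gamma_D(\omega)<\gamma_D(e).$$

By Lemma 3.1(iii), there is a matrix $H$ with $\|H\|^2<\gamma_D(\omega)\gamma_D(e)$ such that $D+H$ lacks the convexity property at $\omega$. With $\zeta_j=(x_j,s_j)$, consider the coupled equations
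$$D\zeta_1+H\zeta_2=d_1,\qquad H\zeta_1+D\zeta_2=d_2.$$
At the weight $(\omega,e)$, differences of solutions satisfy
$$\gamma_D(\omega)\|\Delta\zeta_1\|\le\|H\|\|\Delta\zeta_2\|+\|\Delta d_1\|,\qquad \gamma_D(e)\|\Delta\zeta_2\|\le\|H\|\|\Delta\zeta_1\|+\|\Delta d_2\|.$$
Hence $(\omega,e)$ is stable. By Corollary 4.1 and symmetry, so are $(2\omega,0)$ and $(0,2\omega)$. At their midpoint $(\omega,\omega)$, the solutions with $\zeta_1=\zeta_2$ form a nonconvex set for a suitable $d_1=d_2$. So the midpoint is not stable.

**Remark 5.2.** Theorem 4.2 concerns stable weights. For nonzero weights, stability means that the convexity property survives small perturbations of the triplet. For the convexity property of one fixed triplet, we have proved only that it is preserved when nonnegative multiples of the $e_i$ are added to the weight. We do not know whether those weights also form a convex set for a single SOC, or whether Theorem 4.2 extends to irreducible symmetric cones of rank at least three.
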